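\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{aproposition}{Proposition}
\renewcommand{\theaproposition}{A.\arabic{aproposition}}

\newcommand{\pr}{\mbox{pr}}
\newcommand{\var}{\mbox{var}}
\newcommand{\cov}{\mbox{cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}_n}

\begin{document}

\title{Sharp limits on declustering heavy rainfall in a space-time storm model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit theory for space-time trends in heavy rainfall assumes independent days, and is applied to data after declustering. We determine how large a fraction of the extreme days a declustering rule can retain. The setting is a moving-maxima model with a fixed number of stations, a continuous scedasis function, and storms of bounded duration and arbitrary shape. There are $k=o(\surd n)$ exceedances in $n$ days, and rules must tolerate relative model errors of order $1/\surd k$.

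We find three sharp limits, according as the retained days are to have a consistent empirical distribution, to obey the central limit theorem for independent days, or to be close in total variation to an independent sample. Below each limit a rank-based rule succeeds. For storms that keep their spatial pattern and have a fixed time profile, the limits are $e^{-H}$, with $H$ the R\'enyi entropy of the profile of order $\infty$, $1/2$ and $0$. Declustering by the spatial maximum can create a trend at a station that has none. For two-day Brown--Resnick storms with a power variogram of exponent below two, it is inconsistent on every network of at least two stations.
\end{abstract}

\vspace{0.5cm}\noindent {\bf Key words}: Declustering; Extremal index; Extreme precipitation; Information bound; Max-stable process; Peaks-over-threshold; Scedasis.

\section{Introduction}

Heavy rain often lasts several days and peaks at different stations on different days. The theory for trends in its frequency has mostly been developed for independent days. Building on Einmahl, de Haan and Zhou (2016), Ferreira, Friederichs, de Haan, Neves and Schlather (2017) estimate a space-time scedasis function from exceedances of one common threshold, test it for trend, and then fit a Brown--Resnick variogram. Their theorems reach the data through a declustering rule. Days are visited in decreasing order of their maximum over the stations, and a day is kept unless it lies within two days of one already kept. Einmahl, Ferreira, de Haan, Neves and Zhou (2022), who obtain the joint limit theory over the stations, use the same rule.

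The rule is meant to lose little extremal information. If dependence lasts two days, keeping every third day gives an independent sample with the right distribution, but discards two thirds of the extremes. We ask how much more can be kept, by any rule, while the theory for independent days remains correct.

There are three answers. The limit for consistency is the smallest extremal index over all homogeneous risk functionals. The limit for the central limit theorem is in general lower, even at a single station, and the limit for independence in total variation is lower again. For example, if storms spread their rain over three days in proportions $0.1$, $0.8$ and $0.1$, the three limits are $80$, $43$ and $33$ per cent of the extreme days. We prove that no rule passes these limits, and give rank-based rules that come arbitrarily close.

For one station, cluster maxima and arbitrary exceedances have the same limit distribution (Leadbetter 1991). They differ at finite thresholds, and Fawcett and Walshaw (2007) and Eastoe and Tawn (2012) study the resulting bias. These are the closest works we know of; they concern one particular univariate rule, and we know of no earlier sharp bound over all rules. Clusters are described by the multivariate extremal index (Nandagopalan 1994), by $\ell^p$ cluster indices (Buritic\'a, Mikosch and Wintenberger 2023) and by point process limits (Jan{\ss}en and Segers 2022; Forster and Oesting 2026). The ratios in our formulae are cluster indices, optimized over the risk functional. B\"ucher and Jennessen (2024) estimate a univariate scedasis under serial dependence without declustering, and Hu and Hou (2024) treat the bivariate sequential tail empirical process for independent days.

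Several ideas in the proofs are borrowed. The first limit rests on the selection theorem of Artstein (1983). The reciprocal of the second is a largest design effect in the sense of Rao and Scott (1981); see Noonan (2026) for the design effect at a single threshold. Selecting a subsample that reproduces given totals is balanced sampling (Deville and Till\'e 2004). Asking for a procedure whose output resembles an independent sample from an unknown law follows Axelrod, Garg, Han, Sharan and Valiant (2024), and the third bound uses random-sign perturbations as in Ritov and Bickel (1990).

We work in a storm model with bounded duration, a fixed number of stations and $k=o(\surd n)$ exceedances. The first bound holds in the exact model. The other two require the rule to remain valid under relative model errors of size $\varepsilon/\surd k$, for some $\varepsilon>0$. All three concern trend and spatial dependence together, so a rule designed for a single statistic may keep more.

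\section{Methodology}

\subsection{Theoretical framework}

There are $m$ stations $s_1,\ldots,s_m$ and $n$ days, and a storm lasts at most $r+1$ days. Operations on vectors are componentwise, $\|x\|=\max_j|x_j|$, and $\nu(f)=\int f\,d\nu$ for a measure $\nu$. The storm shape is a random element $Q=(Q_0,\ldots,Q_r)\neq0$, with $Q_l\in[0,\infty)^m$ and $\sum_lEQ_l=(1,\ldots,1)$. The scedasis $c(t)=\{c(t,s_j)\}_{j=1}^m$ is positive and continuous on $[0,1]$, with $\sum_j\int_0^1c(t,s_j)\,dt=1$.

A storm is a point
\[
\omega=(t,x_0,\ldots,x_r),\qquad x_l=\rho\,c(t)\,q_l .
\]
Let $\Lambda$ be the measure on storms induced by $dt\,\rho^{-2}d\rho\,\pr(Q\in dq)$, for $0\le t\le1$ and $\rho>0$. Let $k=k(n)$ satisfy
\[
k\to\infty,\qquad k^2/n\to0 ,
\]
and let $\Pi_n$ be a Poisson process of storms with intensity $k\Lambda$. The rainfall on day $i$ is
\begin{equation}\label{model}
X_i(s_j)=U_Z(n\xi_{ij}/k),\qquad \xi_i=\sup\{x_l:\ \omega\in\Pi_n,\ \lceil nt\rceil+l=i\}.
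\end{equation}
Here $U_Z$ is strictly increasing and, for large arguments, is the tail quantile function of a continuous distribution function $F_Z$.

This is a mixed moving-maxima model (Schlather 2002) with a trend. Its law does not depend on $k$, and days more than $r$ apart are independent. For $i>r$,
\[
\pr\{X_i(s_j)\le U_Z(y)\}=\exp[-\{c(i/n,s_j)+o(1)\}/y],
\]
so the tails are proportional to $1-F_Z$, as in Ferreira et al.\ (2017). The common threshold is $u_n=U_Z(n/k)$, and about $k$ of the $nm$ observations exceed it.

Day $i$ is \emph{extreme} if some $X_i(s_j)$ exceeds $u_n$, that is, if $z_i=(i/n,\xi_i\vee1)$ lies in
\[
D=[0,1]\times\{x\in[1,\infty)^m:\|x\|>1\}.
\]
Let $N_n$ be the counting measure of the points $z_i\in D$. For a storm put $\zeta_l(\omega)=(t,x_l\vee1)$. Functions on $D$ are taken to vanish elsewhere, and we write
\[
Sf=\sum_{l=0}^rf\circ\zeta_l,\qquad S_B=S1_B,\qquad \mu(B)=\Lambda(S_B),\qquad \Omega=\{S_D\ge1\}.
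\]
Thus $S_B$ counts the days of a storm that fall in $B$, and $\Omega$ consists of the storms with an extreme day. We have $0<\Lambda(\Omega)\le\mu(D)\le1$.

If \eqref{model} were known to be exact, days lost by declustering could be replaced by lowering the threshold. The retained fraction matters when the threshold is already so low that model error is comparable with sampling error. We therefore fix $\varepsilon>0$ and let $P_{n,h}$ be the law under which $\Pi_n$ has intensity
\begin{equation}\label{local}
k(1+h/\surd k)\,\Lambda,\qquad |h|\le\varepsilon,\quad h=0\text{ outside }\Omega .
\end{equation}
A \emph{local sequence} is a sequence $P_{n,h_n}$ of such laws. These errors lie on the boundary of the usual bias conditions, which ask for $o(1/\surd k)$. None of our constants depends on $\varepsilon$.

\subsection{Declustering rules}

A set of extreme days is \emph{admissible} if any two of its members are more than $r$ apart. A \emph{declustering rule} selects an admissible set $I$, using the data and independent randomization. It may depend on $c$, $F_Z$ and the law of $Q$, but not on $h$. It has \emph{retention} $\tau\in(0,1]$ if $|I|/N_n(D)\to\tau$ in probability.

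Write $M_I$ for the counting measure of $\{z_i:i\in I\}$, and
\[
\hat\pi_n=M_I/|I|,\qquad \pi_n=EN_n/EN_n(D),\qquad \pi=\mu/\mu(D).
\]
The expectation is taken under the law in force, so $\pi_n$ is the true distribution of a typical extreme day. Let $\B$ be the class of sets
\[
B(w)=\{(t',x)\in D:\ t'\le t,\ v_jx_j>1\text{ for some }j\},\qquad w=(t,v)\in[0,1]^{m+1}.
\]
We identify a measure $\nu$ with the function $w\mapsto\nu\{B(w)\}$, and write $\|\cdot\|_\B$ for the supremum norm in $w$.

Let $e_j$ be the $j$th unit vector. Computed from the retained days at threshold $u_n$, the estimator of Ferreira et al.\ (2017) for $\int_0^tc(t',s_j)\,dt'$ is
\[
\hat C_j(t)=\hat\pi_n\{B(t,e_j)\}\Big/\sum_{j'=1}^m\hat\pi_n\{B(1,e_{j'})\},
\]
and both their tests are based on it. The other sets in $\B$ carry the spatial dependence: $\mu\{B(t,v)\}=\int_0^tL\{c(t')v\}\,dt'$, where $L(y)=\sum_lE\|yQ_l\|$ is the stable tail dependence function of one day.

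We consider three requirements. Unless stated otherwise, each is to hold under every local sequence.
\begin{enumerate}
\item[(R1)] \emph{Consistency.} $\|\hat\pi_n-\pi_n\|_\B\to0$ in probability.
\item[(R2)] \emph{The limit theorem for independent days.} $|I|^{1/2}(\hat\pi_n-\pi_n)$ converges weakly, for the norm $\|\cdot\|_\B$, to the centred Gaussian process with covariance $\pi(B\cap B')-\pi(B)\pi(B')$.
\item[(R3)] \emph{Independence.} Let $z'_1,z'_2,\ldots$ be independent draws from $\pi_n$, independent of $|I|$. The total variation distance between the laws of $M_I$ and $\sum_{a\le|I|}\delta_{z'_a}$ tends to zero.
\end{enumerate}

\subsection{Bounds for the retained fraction}

A \emph{risk functional} is a measurable function $g:[0,\infty)^m\to[0,\infty)$ with $g(aq)=ag(q)$ for $a\ge0$ and $0<E\sum_lg(Q_l)<\infty$. Its extremal index is
\[
\theta(g)=E\max_lg(Q_l)\Big/E\sum_lg(Q_l).
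\]
Let $\ell$ be the essential supremum of the number of nonzero $Q_l$. Define
\begin{equation}\label{constants}
\tau_1=\inf_g\theta(g),\qquad
\tau_2=\inf_g\frac{E\sum_lg(Q_l)}{E\{\sum_lg(Q_l)^{1/2}\}^2},\qquad
\tau_3=\frac1\ell .
\end{equation}
These constants depend only on the storm shape, not on the trend or on $F_Z$. They satisfy $\tau_3\le\tau_2\le\tau_1$; see Proposition \ref{formula}.

\begin{theorem}\label{lower}
In the model \eqref{model}--\eqref{local}, with $k\to\infty$ and $k^2/n\to0$, let a declustering rule have retention $\tau$.
\begin{enumerate}
\item[(a)] If it satisfies (R1) under $P_{n,0}$, then $\tau\le\tau_1$.
\item[(b)] If it satisfies (R2) under every local sequence, then $\tau\le\tau_2$.
\item[(c)] If it satisfies (R3) under every local sequence, then $\tau\le\tau_3$.
\end{enumerate}
\end{theorem}

In particular, if storms last $r+1$ days with positive probability, no rule satisfying (R3) improves on keeping every $(r+1)$th day.

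\begin{remark}
The proof of (b) uses neither the gaps between retained days nor the fact that they are observed days. It applies to any procedure that outputs about $\tau N_n(D)$ points of $D$, such as componentwise cluster maxima.
\end{remark}

\subsection{Rules attaining the bounds}

The following rules use only $\tau$, $r$, and the dates, stations and pooled ranks of the exceedances of $u_n$. Let $K$ be the number of these exceedances, and $X_{(a)}$ the $a$th largest of all $nm$ observations. Put
\[
\hat B(t,v)=\{i\le nt:\ X_i(s_j)>X_{(\lfloor Kv_j\rfloor+1)}\text{ for some }j\}.
\]
The first two rules choose an admissible set $J$ that minimizes
\begin{equation}\label{rule}
\sup_w\Big|\,|J\cap\hat B(w)|-\tau|\hat B(w)|-K^{1/2}\hat G(w)\Big| .
\end{equation}

\emph{Rule 1} takes $\hat G=0$.

\emph{Rule 2} simulates $\hat G$ so as to supply the variance that an independent sample would have in addition. Its target covariance is
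\[
\hat\kappa(w,w')=\frac\tau K|\hat B(w)\cap\hat B(w')|-\frac{\tau^2}K\big|\{(i,i')\in\hat B(w)\times\hat B(w'):|i-i'|\le r\}\big| .
\]
This need not be nonnegative definite, so we replace it by a nearby covariance function. Let $\mathcal K_a$ be the set of covariance functions of processes $G$ on $[0,1]^{m+1}$ with $G(0)=0$ and $\var\{G(w)-G(w')\}\le a\|w-w'\|$. Take the smallest integer $a\ge1$ for which an element of $\mathcal K_a$ is at uniform distance less than $K^{-1/4}$ from $\hat\kappa$, and the first such element in a fixed dense sequence in $\mathcal K_a$. Let $\hat G$ be a continuous centred Gaussian process with that covariance. If there is no such $a$, put $\hat G=0$.

\emph{Rule 3} splits the extreme days into clusters at gaps longer than $r$. From a cluster of $d$ days it keeps, with probability $\min(1,\tau d)$, one day chosen uniformly.

\begin{theorem}\label{upper}
In the model \eqref{model}--\eqref{local}, with $k\to\infty$ and $k^2/n\to0$, the following hold under every local sequence.
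\begin{enumerate}
\item[(a)] If $0<\tau<\tau_1$, Rule 1 has retention $\tau$ and satisfies (R1). Moreover,
\[
\|\hat\pi_n-N_n/N_n(D)\|_\B=o_P(1/\surd k).
\]
\item[(b)] If $0<\tau<\tau_2$, Rule 2 has retention $\tau$ and satisfies (R2).
\item[(c)] If $0<\tau\le\tau_3$, Rule 3 has retention $\tau$ and satisfies (R3).
\end{enumerate}
\end{theorem}

Between $\tau_2$ and $\tau_1$ one can thus select well-separated days that estimate $\pi_n$ at rate $1/\surd k$, although no selection satisfies (R2). The minimization in \eqref{rule} is a finite integer programme, and we make no claim about its running time. The proofs are given in the Appendix.

\begin{remark}\label{oracle}
Some model uncertainty is needed for Theorem \ref{lower}(b). If (R2) is required only under $P_{n,0}$, a rule that knows the model reaches every $\tau<\tau_1$. It draws the storms from their conditional law given the data and returns the set $J_0$ in the proof of Proposition \ref{approx}.
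\end{remark}

\section{Analysis of rainfall models}

\subsection{Trend after declustering by the spatial maximum}

Apply the rule of Ferreira et al.\ (2017), with lag $r$, to all extreme days. With probability tending to one it keeps exactly one day from each storm in $\Omega$, by Proposition \ref{isolate}. Every rule with this property has retention
\[
\frac{\Lambda(\Omega)}{\mu(D)}=\frac{\int_0^1E\max_lg_t(Q_l)\,dt}{\int_0^1E\sum_lg_t(Q_l)\,dt},\qquad g_t(q)=\|c(t)q\| .
\]
This is a weighted mean of the continuous function $t\mapsto\theta(g_t)$. By Theorem \ref{lower}(a), such a rule can be consistent only if $\theta(g_t)=\tau_1$ for every $t$.

The inconsistency can affect the trend itself. Take two stations and two-day storms with
\[
Q_0=(a,1-a),\qquad Q_1=(1-a,a)\qquad(1/2<a<1),
\]
so that the rain moves from the first station to the second. Let $c(t,s_2)=1/2$ and $c(t,s_1)=1/2+\eta(t-1/2)$, with $0<\eta<1$. The spatial maximum falls on the second day when $t<1/2$ and on the first when $t>1/2$. Retained exceedances at the second station therefore occur at rate $ka/2$ in the first half of the period and $k(1-a)/2$ in the second. Hence
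\[
\hat C_2(1/2)/\hat C_2(1)\to a
\]
in probability, and the test statistic $\surd k\,\sup_t|\hat C_2(t)-t\hat C_2(1)|$ diverges. A trend is detected at a station with constant scedasis, and its apparent size does not shrink with $\eta$. We draw no conclusion about the German data analysed in the cited papers.

\subsection{Storms that keep their spatial pattern}

The infima in \eqref{constants} are explicit when intensity and pattern separate.

\begin{proposition}\label{factor}
Let $Q_l=V_lY_l$, where the nonnegative scalars $(V_0,\ldots,V_r)$ are independent of the identically distributed vectors $(Y_0,\ldots,Y_r)$. Suppose that $g_*(Y_0)=\cdots=g_*(Y_r)$ almost surely for some risk functional $g_*$. Then $g_*$ attains both infima, and
\[
\tau_1=\frac{E\max_lV_l}{E\sum_lV_l},\qquad \tau_2=\frac{E\sum_lV_l}{E(\sum_lV_l^{1/2})^2}.
\]
\end{proposition}

In particular let $Q_l=p_lY$, with $Y$ random and $p$ a fixed probability vector. Then
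\[
\tau_1=\max_lp_l,\qquad \tau_2=\Big(\sum_lp_l^{1/2}\Big)^{-2},\qquad \tau_3=1/|\{l:p_l>0\}| .
\]
These equal $e^{-H}$ for the R\'enyi entropies $H$ of $p$ of order $\infty$, $1/2$ and $0$. For $p=(0.1,0.8,0.1)$ they are the figures in the Introduction. Keeping the peak of each storm has retention $\tau_1$. It therefore violates (R2) unless the positive $p_l$ are all equal, even when $m=1$.

\subsection{Brown--Resnick storms}

Let $A$ be an invertible anisotropy matrix, $b>0$ and $0<\alpha<2$. Let $W$ be the centred Gaussian field on $\R^2\times\R$ with $W(0,1/2)=0$ and
\[
\var\{W(s,l)-W(s',l')\}=\{|A(s-s')|^2+b^2(l-l')^2\}^{\alpha/2},
\]
where $|\cdot|$ is the Euclidean norm. For distinct stations, consider the two-day storms
\[
Q_{lj}=\tfrac12\exp\{W(s_j,l)-\tfrac12\var\,W(s_j,l)\}\qquad(l=0,1).
\]
On each day the tail dependence is Brown--Resnick with variogram $|A(s-s')|^\alpha$, the family fitted by Ferreira et al.\ (2017). Put $d_{jj'}=|A(s_j-s_{j'})|$ and
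\[
\Gamma_{jj'}=(d_{jj'}^2+b^2)^{\alpha/2}-d_{jj'}^\alpha,\qquad \sigma^2=1/(1^T\Gamma^{-1}1).
\]

\begin{proposition}\label{BR}
For these storms, with $\Phi$ the standard normal distribution function,
\[
\tau_1=\Phi(\sigma/2),\qquad \tau_2=1/(1+e^{-\sigma^2/8}),\qquad \tau_3=1/2 .
\]
If $m\ge2$, then for every scedasis function, every rule that keeps one day from each cluster violates (R1) under $P_{n,0}$.
\end{proposition}

The minimizing functional is a weighted geometric mean of the stations. Since $\sigma^2=\min\{\lambda^T\Gamma\lambda:\sum_j\lambda_j=1\}$, adding stations can only lower $\tau_1$ and $\tau_2$. As $m$ stations move far apart, $\sigma^2\to b^\alpha/m$. With $b^\alpha=4$, the pair $(\tau_1,\tau_2)$ is $(0.84,0.62)$ for one station and approaches $(0.69,0.53)$ for four distant stations.

\section*{Appendix}

Let $\F$ be the linear span of the indicators of sets in $\B$. The sets $B(t,1)\setminus B(t,v)$ are closed under intersection, include $D$ and generate the Borel sets, and their indicators span $\F$. Hence $\F$ contains the indicators of the algebra generated by $\B$, and is dense in $L^2(\mu)$. For a constant $a_0$ depending on $c$,
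\begin{equation}\label{lip}
\mu\{B(w)\triangle B(w')\}\le a_0\|w-w'\|,\qquad \Lambda\{(Sf)^2\}\le(r+1)\mu(f^2).
\end{equation}

The likelihood ratio of $P_{n,h}$ to $P_{n,0}$ and its second moment are
\begin{equation}\label{LR}
L_n=e^{-k^{1/2}\Lambda(h)}\prod_{\omega\in\Pi_n}\{1+h(\omega)/\surd k\},\qquad E_{n,0}L_n^2=e^{\Lambda(h^2)}\le e^{\varepsilon^2}.
\end{equation}
So convergence in probability under $P_{n,0}$ carries over to every local sequence.

We use two standard facts on a Poisson process $\Xi$ with finite intensity $\nu$, indexed by a suitably measurable Vapnik--Chervonenkis class of sets.
\begin{enumerate}
\item[(P1)] $E\sup|\Xi-\nu|$ is at most a constant, depending only on the class, times the square root of the total mass of $\nu$.
\item[(P2)] If $\nu=k\nu_0$ with $\nu_0$ fixed, then $(\Xi-\nu)/\surd k$ converges weakly, in the supremum norm, to the tight centred Gaussian process with covariance $\nu_0(B\cap B')$.
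\end{enumerate}
They follow from Theorems 2.14.1 and 2.5.2 of van der Vaart and Wellner (1996) by conditioning on the number of points. They apply to $\B$, to the sets $\{\zeta_l\in B\}$, and to pairwise intersections of these. By \eqref{lip}, the Gaussian limits below are continuous in $w$.

Call a storm in $\Omega$ \emph{bad} if it starts in the last $r$ days, or within $2r+1$ days of another storm in $\Omega$. Let $\En$ be the event that no storm is bad. Let $N'_n$ count the points $((\lceil nt\rceil+l)/n,\,x_l\vee1)\in D$ over all storms and all $l$.

\begin{aproposition}\label{isolate}
On $\En$ the clusters are the sets of extreme days of the individual storms, and $N_n=N'_n$. Uniformly in $h$, both $1-\pr(\En)$ and the total variation norm of $EN_n-EN'_n$ are $O(k^2/n)$. Also
\begin{equation}\label{mean}
EN_n(f)=k\mu(f)+k^{1/2}\Lambda(h\,Sf)+o(1),
\end{equation}
uniformly in $h$, over $f=1_B$ with $B\in\B$, and over functions $|f|\le1$ that do not depend on time. Under every local sequence, $(N_n-EN_n)/\surd k$ converges weakly to a centred Gaussian process $\mathbb W$ with covariance $\Lambda(S_BS_{B'})$.
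\end{aproposition}

\begin{proof}
Storms outside $\Omega$ do not affect $\xi_i\vee1$. A storm in $\Omega$ that is not bad forms a cluster by itself and contributes the same points to $N_n$ and $N'_n$. Bad storms contribute at most $r+1$ points each to either measure, and their expected number is $O(k^2/n)$. This gives the first two statements.

Replacing $(\lceil nt\rceil+l)/n$ by $t$ changes membership of $B(t_0,v)$ only if $t_0-(r+1)/n<t\le t_0$. The expected number of such storms in $\Omega$ is $O(k/n)$. Since $E\Pi_n(Sf)=k\mu(f)+k^{1/2}\Lambda(h\,Sf)$, we obtain \eqref{mean}; for functions not depending on time only $t_0=1$ matters. On $\En$ there is at most one such storm, so $\sup_\B|N_n(B)-\Pi_n(S_B)|\le r+1$.

Finally, write $\Pi_n=\Pi+\Pi^+-\Pi^-$, where the three Poisson processes have intensities $k\Lambda$, $k^{1/2}h_+\Lambda$ and $k^{1/2}h_-\Lambda$, and $\Pi^-$ is a thinning of $\Pi$. By (P1), $\Pi^\pm(S_B)$ are uniformly within $O_P(k^{1/4})$ of their means. Apply (P2) to $\Pi$.
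\end{proof}

\begin{aproposition}\label{formula}
With infima over Borel sets and bounded measurable functions for which the denominators are positive,
\[
\tau_1=\inf_B\frac{\Lambda(S_B\ge1)}{\mu(B)},\qquad \tau_2=\inf_f\frac{\mu(f^2)}{\Lambda\{(Sf)^2\}} .
\]
The second infimum is unchanged by the restriction $\mu(f)=0$. Moreover $\tau_3\le\tau_2\le\tau_1$.
\end{aproposition}

\begin{proof}
Given $f$, the function
\[
g(q)=\int_0^1\!\int_0^\infty f^2\{t,\rho c(t)q\vee1\}\,\rho^{-2}\,d\rho\,dt
\]
is a risk functional, and $\mu(f^2)=E\sum_lg(Q_l)$. Minkowski's inequality in $(t,\rho)$ gives $\Lambda\{(Sf)^2\}\le E\{\sum_lg(Q_l)^{1/2}\}^2$. For $f=1_B$, taking the maximum over $l$ outside the integral gives $\Lambda(S_B\ge1)\ge E\max_lg(Q_l)$. So the two infima are at least $\tau_1$ and $\tau_2$.

Conversely, the ratios in \eqref{constants} are continuous in $g$ for the seminorm $E\sum_l|g(Q_l)|$; for the second, use $(a^{1/2}-b^{1/2})^2\le|a-b|$. This seminorm is the $L^1$ norm of a finite measure on the unit sphere. We may thus take $g$ continuous, and positive off the origin. Write $g_l=g(Q_l)$.

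Let $\phi\ge0$ be bounded, zero on $[0,1]$, and have finitely many discontinuities. Put $f_u(t,x)=\phi[g\{x/c(t)\}/u]$, which vanishes outside $D$ for large $u$. Substituting $u\rho$ for $\rho$ divides the measure by $u$ and turns $f_u\circ\zeta_l$ into
\[
\phi\big(g[\rho Q_l\vee\{uc(t)\}^{-1}]\big).
\]
As $u\to\infty$ this tends to $\phi(\rho g_l)$ almost everywhere. For large $u$ it vanishes unless $\rho\max_l\|Q_l\|$ exceeds a fixed positive constant, which defines a set of finite measure. Dominated convergence therefore applies.

If $\phi=1_{(1,\infty)}$, then $f_u$ is the indicator of a set $B_u$, and
\[
u\Lambda(S_{B_u}\ge1)\to E\max_lg_l,\qquad u\mu(B_u)\to E\sum_lg_l .
\]
This proves the first formula. If $\phi(a)=a^{1/2}1_{(1,b]}(a)$, then
\begin{gather*}
u\mu(f_u^2)\to(\log b)\,E\sum_lg_l,\\
u\Lambda\{(Sf_u)^2\}\to\sum_{l,l'}E\big[(g_lg_{l'})^{1/2}\{\log b-|\log(g_l/g_{l'})|\}_+\big],
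\end{gather*}
where terms with $g_lg_{l'}=0$ are zero. Divide by $\log b$ and let $b\to\infty$ to obtain the second formula.

Each half of the time interval contributes half of these limits, and half of the positive limit of $u\mu(f_u)$. Multiply $f_u$ on $\{t>1/2\}$ by the constant that makes $\mu(f_u)=0$. This constant tends to $-1$, and all the $\zeta_l$ of a storm have the same $t$, so the two displayed limits are unchanged.

Lastly, $(\sum_lg_l^{1/2})^2\le\ell\sum_lg_l$ gives $\tau_3\le\tau_2$, and $\mu(B)^2\le\Lambda(S_B\ge1)\Lambda(S_B^2)$ gives $\tau_2\le\tau_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Proposition \ref{isolate} and \eqref{LR}, $|I|/k\to\tau\mu(D)$ in probability under every local sequence.

(a) Let $B$ belong to the algebra generated by $\B$. By (R1) and \eqref{mean}, $M_I(B)/k\to\tau\mu(B)$ in probability. On $\En$ the set $I$ contains at most one day of each storm, so $M_I(B)\le\Pi_n(S_B\ge1)+O(1)$. Hence
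\[
\tau\mu(B)\le\Lambda(S_B\ge1).
\]
Each side changes by at most $\mu(B\triangle B')$ when $B$ is replaced by $B'$, so the inequality extends to all Borel sets. Proposition \ref{formula} gives $\tau\le\tau_1$.

(b) Suppose $\tau>\tau_2$. By Proposition \ref{formula} there is an $f$ with $\mu(f)=0$ and $\mu(f^2)<\tau\Lambda\{(Sf)^2\}$. Since $\F$ is dense and contains the constants, \eqref{lip} allows us to take $f\in\F$. Rescale $f$ so that $h=Sf$ satisfies $|h|\le\varepsilon$.

By \eqref{mean}, $k^{1/2}\pi_n(f)$ tends to $0$ under $P_{n,0}$ and to $\Lambda(h^2)/\mu(D)$ under $P_{n,h}$. By (R2), the statistic $T_n=|I|^{1/2}\hat\pi_n(f)/\pi(f^2)^{1/2}$ converges to $N(0,1)$ under $P_{n,0}$ and to $N(\delta,1)$ under $P_{n,h}$, where
\[
\delta^2=\tau\,\Lambda(h^2)^2/\mu(f^2)>\Lambda(h^2).
\]
On the other hand, \eqref{LR} and the Cauchy--Schwarz inequality give
\[
\{E_{n,h}\psi(T_n)\}^2\le e^{\Lambda(h^2)}E_{n,0}\psi^2(T_n)
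\]
for $\psi(x)=\min(e^{\delta x},a)$. Let $n\to\infty$ and then $a\to\infty$. We get $e^{3\delta^2}\le e^{\Lambda(h^2)+2\delta^2}$, a contradiction.

(c) Cut $D$ into finitely many cells according to the value of $\|x\|$, each of $\mu$-measure at most $k^{-3}$. This is possible because $\mu(\|x\|>y)=\mu(D)/y$ for $y\ge1$. Attach independent uniform signs $\chi_a$ to the cells, and let $f_\chi$ equal $\chi_a$ on cell $a$. Let $\mathcal C(\omega)$ be the set of cells containing some $\zeta_l(\omega)$. The set $\Omega'=\{S_D=\ell\}$ has positive measure, by the definition of $\ell$. Put $\beta=\varepsilon/\ell$ and
\[
h_\chi(\omega)=\beta\,1_{\Omega'}(\omega)\sum_{a\in\mathcal C(\omega)}\chi_a,\qquad \delta=\frac{\beta\Lambda(\Omega')}{\{\tau\mu(D)\}^{1/2}}>0 .
\]
Then $|h_\chi|\le\varepsilon$. Let $P$ be the law obtained by drawing $\chi$, and then the storms and $I$ under $P_{n,h_\chi}$. We study $T_n=|I|^{-1/2}M_I(f_\chi)$ in two ways.

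The variables $\mu(f_\chi)=\Lambda(Sf_\chi)$, $\Lambda(h_\chi)$ and $\Lambda(h_\chi Sf_\chi)$ have means $0$, $0$ and $\beta\ell\Lambda(\Omega')$. Each integrand is bounded and depends only on the signs in $\mathcal C(\omega)$. The pairs of storms sharing a cell have $\Lambda\times\Lambda$-measure at most $\sum_a\mu(a)^2\le k^{-3}$. So all three variances are $O(k^{-3})$, and by \eqref{mean},
\[
k^{1/2}\pi_n(f_\chi)\to\beta\ell\Lambda(\Omega')/\mu(D)
\]
in probability. Since (R3) holds along every local sequence, it holds uniformly in $h$. The central limit theorem for independent signs now gives, under $P$,
\begin{equation}\label{first}
T_n\to N(\tau\ell\delta,1)\quad\text{in distribution}.
\end{equation}

Let $\En'$ be the event that $\En$ holds and no two storms share a cell. The expected number of pairs sharing a cell is $O(1/k)$, so $P(\En')\to1$. Define a second law $P'$ as follows. Draw the storms and $I$ under $P_{n,0}$. On $\En'$, draw $\chi$ with density
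\[
\prod_{\omega\in\Pi_n}\{1+h_\chi(\omega)/\surd k\}
\]
with respect to the uniform law, and off $\En'$ draw it uniformly. For large $k$ the product is a density, because its factors are positive, have mean one and involve disjoint sets of signs. By \eqref{LR}, $dP'/dP=\exp\{k^{1/2}\Lambda(h_\chi)\}$ on $\En'$, and this tends to one in $P$-probability. So the total variation distance between $P$ and $P'$ tends to zero, and \eqref{first} holds under $P'$.

Under $P'$, condition on the storms and on $I$, within $\En'$. The retained days belong to different storms, so their signs are independent. A sign has mean $\beta/\surd k$ if its storm is in $\Omega'$, and mean zero otherwise. Hence $T_n$ minus its conditional mean converges to $N(0,1)$, while that mean is at most
\[
\beta\,\Pi_n(\Omega')/(k|I|)^{1/2}=\delta+o_P(1).
\]
Comparison with \eqref{first} gives $\tau\ell\le1$.
\end{proof}

We turn to attainment. The next result is a form of Artstein's (1983) theorem, and we include the short proof.

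\begin{aproposition}\label{hall}
There are measurable functions $p_l\ge0$ on $\Omega$, with $\sum_lp_l\le1$ and $p_l=0$ where $\zeta_l\notin D$, such that $\sum_l\Lambda(p_l\,f\circ\zeta_l)=\tau_1\mu(f)$ for all $f\in L^2(\mu)$.
\end{aproposition}

\begin{proof}
The vectors $p$ that satisfy the constraints form a convex weakly compact subset of $L^2(\Omega,\Lambda)^{r+1}$. Its image under the adjoint of the isometry $f\mapsto(f\circ\zeta_l)_l$ is a closed convex subset of $L^2(\mu)$. We must show that this image contains the constant $\tau_1$. If not, separation gives an $f\in L^2(\mu)$ with
\[
\tau_1\mu(f)>\sup_p\sum_l\Lambda(p_l\,f\circ\zeta_l)=\Lambda\big(\max_lf_+\circ\zeta_l\big)=\int_0^\infty\Lambda(S_{\{f>a\}}\ge1)\,da .
\]
By Proposition \ref{formula} the last integral is at least $\tau_1\mu(f_+)$, a contradiction.
\end{proof}

For bounded measurable $\phi$ on $D$, put $\mu_\phi(w)=\mu\{\phi1_{B(w)}\}$. Call a sequence $R_n$ of random functions of $w$ \emph{approximable} if, for each $\eta>0$, there is a finite set of such $\phi$ with
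\[
\limsup_{n\to\infty}\pr\big(\min_\phi\|R_n-\mu_\phi\|_\B\ge\eta\big)\le\eta .
\]
Sums and multiples of approximable sequences are approximable, whatever their dependence.

\begin{aproposition}\label{approx}
(i) Suppose $R_n$ converges weakly to a continuous centred Gaussian process $R$. Suppose that, for some constant $C$,
\[
\var\Big\{\sum_ia_iR(w_i)\Big\}\le C\mu(f^2),\qquad f=\sum_ia_i1_{B(w_i)},
\]
for all finite linear combinations. Then $R_n$ is approximable.

(ii) If $0<\tau<\tau_1$ and $R_n$ is approximable under $P_{n,0}$, then under $P_{n,0}$, with the minimum over admissible sets,
\[
\min_J\|M_J-\tau k\mu-k^{1/2}R_n\|_\B=o_P(\surd k).
\]
\end{aproposition}

\begin{proof}
(i) By the variance bound and the Riesz representation theorem, for each $w'$ there is a $\phi\in L^2(\mu)$ with $\cov\{R(w),R(w')\}=\mu\{\phi1_{B(w)}\}$ for all $w$. Truncating $\phi$ shows that this function of $w$ lies in the uniform closure $\mathcal H$ of the linear space $\{\mu_\phi:\phi\text{ bounded}\}$.

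The support of a centred Gaussian law on a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten 2008, Lemma 5.1). Here that is the closed span of the functions $\cov\{R(\cdot),R(w')\}$. So $R\in\mathcal H$ almost surely. As $\mathcal H$ is separable, finitely many open balls of radius $\eta$ with centres $\mu_\phi$ contain $R$ with probability at least $1-\eta$. The portmanteau theorem finishes the proof.

(ii) Independently for each storm in $\Omega$, choose day $l$ with probability $p_l(\omega)$ from Proposition \ref{hall}, and no day with the remaining probability. Give the chosen day an independent mark $U$, uniform on $(0,\tau_1)$. Each storm yields at most one pair $(\zeta_l,U)$, so these pairs form a Poisson process on $D\times(0,\tau_1)$ with intensity $k\mu(dz)\,du$.

For bounded $\phi$, let $\Xi_\phi$ count the chosen points $\zeta_l$ with $U\le\tau+\phi(\zeta_l)/\surd k$, and let $J_\phi$ be the set of their days. On $\En$ the set $J_\phi$ is admissible and $\|M_{J_\phi}-\Xi_\phi\|_\B\le1$. Since $0<\tau<\tau_1$, for large $n$ the measure $\Xi_\phi-\Xi_0$ is the difference of two Poisson processes with intensities $k^{1/2}\phi_\pm\mu$. By (P1),
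\[
\|\Xi_\phi-\Xi_0-k^{1/2}\mu_\phi\|_\B=O_P(k^{1/4}).
\]
By (P2) and (i), the sequence $R'_n=R_n-(\Xi_0-\tau k\mu)/\surd k$ is approximable. For each fixed $\phi$,
\[
\|M_{J_\phi}-\tau k\mu-k^{1/2}R_n\|_\B\le k^{1/2}\|\mu_\phi-R'_n\|_\B+O_P(k^{1/4}).
\]
Minimize over the finite set belonging to $R'_n$ and $\eta$, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We first pass from ranks to the sets $B(w)$. For $y\in[0,1]$ put
\[
F_n(y)=K^{-1}\sum_jN_n\{B(1,ye_j)\}.
\]
Since $\sum_j\mu\{B(1,ye_j)\}=y$, Proposition \ref{isolate} shows that $K/k-1$ and $\sup_y|F_n(y)-y|$ are $O_P(1/\surd k)$. The days with $z_i\in B(t,v)$ are exactly those of $\hat B\{t,F_n(v)\}$. Conversely, $\hat B(t,v)$ consists of the days with $z_i\in B(t,\hat v)$, where $1/\hat v_j$ is the $(\lfloor Kv_j\rfloor+1)$th largest of all the values $\xi_{ij'}\vee1$. We have $F_n(\hat v_j)\le v_j$, and $F_n(\hat v_j+)>v_j$ if $\hat v_j<1$. Hence
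\begin{equation}\label{ranks}
\sup_v\{\|\hat v-v\|+\|F_n(v)-v\|\}=O_P(1/\surd k).
\end{equation}

(a) With $\hat G=0$, the criterion \eqref{rule} equals $\|M_J-\tau N_n\|_\B$. Under $P_{n,0}$ the sequence $R_n=\tau(N_n-k\mu)/\surd k$ is approximable, by Proposition \ref{isolate}, \eqref{lip} and Proposition \ref{approx}(i). Part (ii) then gives $\|M_I-\tau N_n\|_\B=o_P(\surd k)$. By \eqref{LR} this holds under every local sequence. All the assertions follow from it and Proposition \ref{isolate}.

(b) Define
\[
\kappa(w,w')=\tau\mu\{B(w)\cap B(w')\}-\tau^2\Lambda\{S_{B(w)}S_{B(w')}\}.
\]
Its quadratic form is $\tau\mu(f^2)-\tau^2\Lambda\{(Sf)^2\}$. As $\tau<\tau_2$, this lies between $0$ and $\tau\mu(f^2)$, by Proposition \ref{formula}. So $\kappa$ is the covariance of a centred Gaussian process $G$. By \eqref{lip}, $\kappa$ is Lipschitz and belongs to $\mathcal K_{a_0}$, where we take $a_0$ to be an integer.

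On $\En$, two extreme days are within $r$ of each other exactly when they belong to the same storm. So, up to bounded errors, the two counts in $\hat\kappa$ are $\Pi_n(S_{B\cap B'})$ and $\Pi_n(S_BS_{B'})$, with $B=B(t,\hat v)$ and $B'=B(t',\hat v')$. By (P1) and \eqref{ranks}, $\sup|\hat\kappa-\kappa|=O_P(1/\surd k)$.

With probability tending to one, Rule 2 therefore selects a covariance in $\mathcal K_{a_0}$ within $2K^{-1/4}$ of $\kappa$. The centred Gaussian laws with covariances in $\mathcal K_{a_0}$ are tight in $C([0,1]^{m+1})$, by Kolmogorov's criterion. Hence the conditional law of $\hat G$ given the data converges weakly, in probability, to the law of $G$. It follows that $\{(N_n-EN_n)/\surd k,\hat G\}$ converges weakly to $(\mathbb W,G)$, with independent components.

By this tightness and \eqref{ranks}, the criterion \eqref{rule} differs from $\|M_J-\tau N_n-k^{1/2}\hat G\|_\B$ by $o_P(\surd k)$, uniformly in $J$. Proposition \ref{approx} applies to $R_n=\tau(N_n-k\mu)/\surd k+\hat G$, since both terms are approximable and $\tau<\tau_2\le\tau_1$. Together with \eqref{LR} it gives
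\[
\|M_I-\tau N_n-k^{1/2}\hat G\|_\B=o_P(\surd k)
\]
under every local sequence. Thus $Z_n=(M_I-\tau EN_n)/\surd k$ converges weakly to $\tau\mathbb W+G$, whose covariance is $\tau\mu(B\cap B')$. In particular the retention is $\tau$. Requirement (R2) follows from
\[
|I|^{1/2}(\hat\pi_n-\pi_n)(B)=(k/|I|)^{1/2}\{Z_n(B)-\pi_n(B)Z_n(D)\}.
\]

(c) A storm has at most $\ell$ extreme days, and $\tau\ell\le1$. Let each storm independently keep at most one of its points in $N'_n$, each with probability $\tau$. The result is a Poisson process with intensity $\tau EN'_n$, and on $\En$ it can be coupled to equal the output of Rule 3. Given its size, which has mean $O(k)$, it is an independent sample from $EN'_n/EN'_n(D)$. By Proposition \ref{isolate} this distribution is within $O(k/n)$ of $\pi_n$ in total variation. So the retention is $\tau$ and the distance in (R3) is $O(k^2/n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{factor}]
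Let $l^*$ be the first index that maximizes $V_l$. For any risk functional $g$, independence and the Cauchy--Schwarz inequality give $E\sum_lg(Q_l)=Eg(Y_0)\,E\sum_lV_l$ and
\begin{align}
E\max_lV_lg(Y_l)&\ge E\{V_{l^*}g(Y_{l^*})\}=Eg(Y_0)\,E\max_lV_l,\label{jensen}\\
E\Big[\sum_l\{V_lg(Y_l)\}^{1/2}\Big]^2&\le Eg(Y_0)\sum_{l,l'}E(V_lV_{l'})^{1/2}.\nonumber
\end{align}
Both are equalities for $g=g_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{BR}]
Write $W_l=\{W(s_j,l)\}_j$. For $0<\alpha<2$, a fractional Brownian field has a nonsingular covariance matrix at distinct points other than the one where it is pinned. So $(W_0,W_1)$ is nondegenerate. Its law is invariant under exchange of the two days. Hence $\bar W=(W_0+W_1)/2$ and $\Delta=W_1-W_0$ are independent. The covariance matrix of $\Delta$ is $\Gamma$.

Let $\lambda=\sigma^2\Gamma^{-1}1$, so that $\sum_j\lambda_j=1$. Then $T=\lambda^T\Delta$ is $N(0,\sigma^2)$, and $\cov(\Delta_j,T)=\sigma^2$ for every $j$. So $\Delta'=\Delta-T1$ is independent of $T$, and $\lambda^T\Delta'=0$. We have $Q_l=V_lY_l$ with
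\[
V_l=e^{(l-1/2)T},\qquad Y_{lj}=\tfrac12\exp\{\bar W_j+(l-\tfrac12)\Delta'_j-\tfrac12\var\,W(s_j,0)\}.
\]
Proposition \ref{factor} applies with $g_*(q)=\prod_jq_j^{\lambda_j}$, set to zero if some $q_j=0$. The formulae follow from $V_0V_1=1$, $EV_l=e^{\sigma^2/8}$ and $Ee^{|T|/2}=2e^{\sigma^2/8}\Phi(\sigma/2)$.

Let $m\ge2$. Then some $\Delta'_j$ is nondegenerate. Since $\bar W$ has full support and is independent of $\Delta'$, with positive probability station $j$ attains both $\|c(t)Y_0\|$ and $\|c(t)Y_1\|$. Thus $\pr\{g_t(Y_0)\ne g_t(Y_1)\}>0$. The ratio $V_1/V_0=e^T$ is independent of $(Y_0,Y_1)$ and has a positive density on $(0,\infty)$. So with positive probability $l^*$ fails to maximize $V_lg_t(Y_l)$, and \eqref{jensen} is strict. Hence $\theta(g_t)>\tau_1$ for every $t$. A rule keeping one day from each cluster has retention above $\tau_1$, and Theorem \ref{lower}(a) applies.
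\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel J. Math.} 46, 313--324.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. \emph{Ann. Statist.} 52.

B\"ucher, A. and Jennessen, T. (2024). Statistics for heteroscedastic time series extremes. \emph{Bernoulli} 30, 46--71.

Buritic\'a, G., Mikosch, T. and Wintenberger, O. (2023). Large deviations of $\ell^p$-blocks of regularly varying time series and applications to cluster inference. \emph{Stochastic Process. Appl.} 161, 68--101.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

Eastoe, E. F. and Tawn, J. A. (2012). Modelling the distribution of the cluster maxima of exceedances of subasymptotic thresholds. \emph{Biometrika} 99, 43--55.

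Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{J. R. Statist. Soc.} B 78, 31--51.

Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. \emph{Ann. Statist.} 50, 30--52.

Fawcett, L. and Walshaw, D. (2007). Improved estimation for temporally clustered extremes. \emph{Environmetrics} 18, 173--188.

Ferreira, A., Friederichs, P., de Haan, L., Neves, C. and Schlather, M. (2017). Estimating space-time trend and dependence of heavy rainfall. arXiv:1707.04434.

Forster, C. and Oesting, M. (2026). Asymptotic behavior of spatio-temporal point processes of exceedances. arXiv:2604.11691.

Hu, Y. and Hou, Y. (2024). Bootstrap-based inference for bivariate heteroscedastic extremes with a changing tail copula. arXiv:2411.15819.

Jan{\ss}en, A. and Segers, J. (2022). Invariance properties of limiting point processes and applications to clusters of extremes. arXiv:2207.11204.

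Leadbetter, M. R. (1991). On a basis for `peaks over threshold' modeling. \emph{Statist. Probab. Lett.} 12, 357--362.

Nandagopalan, S. (1994). On the multivariate extremal index. \emph{J. Res. Natl. Inst. Stand. Technol.} 99, 543--550.

Noonan, A. (2026). The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262.

Rao, J. N. K. and Scott, A. J. (1981). The analysis of categorical data from complex sample surveys. \emph{J. Am. Statist. Assoc.} 76, 221--230.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

Schlather, M. (2002). Models for stationary max-stable random fields. \emph{Extremes} 5, 33--44.

van der Vaart, A. W. and van Zanten, J. H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections} 3, 200--222.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

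\endgroup
\end{document}
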